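# Learning in Observable POMDPs with Few Actions, in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observable Partially Observable Markov Decision Processes (POMDPs) are among the few broad classes of partially observed environments with end-to-end learning guarantees. The known algorithms take quasipolynomial time, even when the model is given, and this is optimal in the worst case. We show that the obstruction lies entirely in the number of actions $A$. For any fixed observability parameter, we give an oracle-free algorithm that learns a near-optimal policy from polynomially many episodes in time $n^{O(\log A)}$, where $n$ bounds the horizon, the inverse accuracy, and the numbers of states and observations. For bounded $A$ this is polynomial time, with no assumption on the dynamics. When the model is known, the method extends to the larger class of $\rho$-decodable POMDPs and takes time $n^{O(\log A/\rho)}$. This exponent is optimal in both $A$ and $\rho$ under the randomized Exponential Time Hypothesis.

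## 1 Introduction

An agent in a POMDP controls a state that it sees only through noisy observations. Typically it has a handful of actions and a far larger set of possible observations. In the worst case, planning in a known POMDP is PSPACE-hard [PT87], and learning an unknown one takes exponentially many episodes [KAL16, JKKL20].

The statistical difficulty disappears when observations are informative about the state [JKKL20, LCSJ22], but the algorithms that show this call intractable oracles. Golowich, Moitra and Rohatgi gave oracle-free algorithms for planning [GMR22a] and learning [GMR22b] under the following condition, where $\mathbb O_h$ is the matrix whose columns are the observation distributions at step $h$.

**Assumption 1.1** ([EKM07, GMR22a]). A POMDP is *$\gamma$-observable* if $\|\mathbb O_h b-\mathbb O_h b'\|_1\ge\gamma\|b-b'\|_1$ for all $h$ and all distributions $b,b'$ over states.

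Their algorithms tabulate all windows of $L\approx\log n$ consecutive actions and observations. With $O$ observations this takes time $(OA)^{O(L)}$, which is quasipolynomial even when $A=2$. The recent planner of Dobson, Jog and Shiu [DJS26] covers a larger class and is also quasipolynomial. A matching lower bound in [GMR22a] suggests that nothing better is possible. That bound, however, allows the number of actions to grow with the instance. *Can an agent with few actions learn in polynomial time?*

**Overview of results.** It can. Our algorithm, `SUMMIT`, replaces $(OA)^{O(L)}$ by $(A/\gamma)^{O(L)}$ (Theorem 3.1). To our knowledge this is the first polynomial-time learning algorithm for a class of POMDPs with arbitrary transitions and general noisy sensors. For fixed $\gamma$, its sample complexity is polynomial for every $A$. In that regime this also answers a question of [GMR22b], who asked for polynomially many samples in quasipolynomial time.

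A smaller table would not be enough: with two actions, a near-optimal finite-state controller may need $n^{\Omega(\log n)}$ states (Proposition 3.4). We therefore represent both value functions and the learned model implicitly.

To plan, we cut the horizon into blocks of length $L$. Multilevel Monte Carlo solves one block from a random tree of size $A^{O(L)}\mathrm{poly}(n)$, however many observations there are. We use one reweighted tree for *all* beliefs entering the block. The beliefs leaving the block are essentially determined by the leaves, so the costs of the blocks add.

To learn, we describe the law of a window by a short program that filters in the coordinates of a barycentric spanner. Each step of the program amplifies error by a factor depending only on $\gamma$, which is affordable over $O(\log n)$ steps. The same spanner routine drives exploration.

## 2 Preliminaries

For a vector $y$, let $[y]_+$ be its positive part, and let $\mathfrak n(y)=[y]_+/\|[y]_+\|_1$ (the uniform distribution if $[y]_+=0$). By the triangle inequality, for $x\ge0$ and any $y$,
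$$\|x\|_1\,\|\mathfrak n(x)-\mathfrak n(y)\|_1\le 2\|x-[y]_+\|_1\le2\|x-y\|_1.\tag{1}$$
If $P,Q$ are laws of a pair $(x,y)$ and $\Delta=\mathbb E_{x\sim P}\|P(\cdot|x)-Q(\cdot|x)\|_1$, then
$$\Delta\le2\|P-Q\|_1,\qquad\|P-Q\|_1\le\|P_x-Q_x\|_1+\Delta,\tag{2}$$
where $P_x,Q_x$ are the marginals of $x$. Standard basis vectors are written $e_s,e_o$.

### 2.1 Background on POMDPs

A POMDP $\mathcal P$ has horizon $H$ and sets $\mathcal S,\mathcal A,\mathcal O$ of states, actions and observations, of sizes $S,A,O$. We assume $S,A,O,H\ge2$. An episode begins with $s_0\sim b_0$. At step $h=1,\dots,H$, the agent picks $a_h$, the state moves to $s_h\sim\mathbb T_h(\cdot|s_{h-1},a_h)$, and the agent sees $o_h\sim\mathbb O_h(\cdot|s_h)$ and a reward $R_h(o_h)\in[0,1]$. Up to a shift of indices, this is the model of [GMR22b].

Policies may be randomized and depend on the whole history. The value $V(\pi)$ is the expected total reward, and $\pi$ is *$\alpha$-suboptimal* if $V(\pi)\ge\max_{\pi'}V(\pi')-\alpha$. A learner knows $\mathcal A,\mathcal O,H,\gamma$, and accesses $\mathcal P$ only by running episodes.

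### 2.2 Policies, predictors

A *string* $w$ is a sequence of action-observation pairs. A *query* $v=wa$ is a string followed by an action. A *predictor* $q$ of depth $\ell$ assigns a distribution $q(\cdot|v)$ on $\mathcal O$ to each query $v=wa$ with $|w|<\ell$.

Let $q(w)$ be the product of the probabilities that $q$ assigns to the observations of $w$. Let $\pi(w)$ be the probability that $\pi$ chooses the actions of $w$ when shown its observations. Then $q^\pi(w)=\pi(w)q(w)$ is the law of the string produced by $q$ and $\pi$. Define
$$d_i(q,q')=\max_\pi\sum_{|w|=i}|q^\pi(w)-q'^\pi(w)|.$$
For a string $z$, we write $q[z]$ for the predictor $v\mapsto q(\cdot|zv)$.

Let $P_{t,b}$ be the predictor of $\mathcal P$ started from $s_t\sim b$. Put $D_h(o)=\mathrm{diag}(\mathbb O_h(o|\cdot))$, and for $w=(a_1,o_1,\dots,a_i,o_i)$ put
$$G_t(w)=D_{t+i}(o_i)\mathbb T_{t+i}(a_i)\cdots D_{t+1}(o_1)\mathbb T_{t+1}(a_1).$$
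Then $P_{t,b}(w)=\|G_t(w)b\|_1$, and the posterior after $w$ is $\mathfrak n(G_t(w)b)$. By linearity in $b$,
$$d_i(P_{t,b},P_{t,\nu})\le\|b-\nu\|_1,\qquad b\le\nu/\phi\ \Rightarrow\ P_{t,b}(w)\le P_{t,\nu}(w)/\phi.\tag{3}$$

### 2.3 Belief contraction

We use one earlier result about POMDPs.

**Theorem 2.1** ([GMR22a], in the form of [GMR22b, Theorem 6.2]). There is a constant $C_0\ge1$ with the following property. Let $\mathcal P$ be $\gamma$-observable, let $\theta,\phi\in(0,1/2)$, and let $b,\nu$ be distributions with $b\le\nu/\phi$. If $C_0\gamma^{-4}\log(1/(\theta\phi))\le i\le H-t$, then for every policy $\sigma$,
$$\sum_{|w|=i}P^\sigma_{t,b}(w)\,\big\|\mathfrak n(G_t(w)b)-\mathfrak n(G_t(w)\nu)\big\|_1\le\theta.$$

**Lemma 2.2.** If $\mathcal P$ is $\gamma$-observable, then $\|x\|_1\le\frac3\gamma\|\mathbb O_hx\|_1$ for all $x\in\mathbb R^S$. Consequently $S\le O$, and for each $\mathcal U\subset\mathcal S$ there is $\psi\in\mathbb R^O$ with $\mathbb O_h^\top\psi=\mathbf 1_{\mathcal U}$ and $\|\psi\|_\infty\le3/\gamma$.

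*Proof.* We may assume $m=\sum_sx(s)\ge0$. Note that $m\le\|\mathbb O_hx\|_1$. The vector $x-m\,\mathfrak n(x)$ sums to zero, so observability gives $\|x\|_1\le m+(\|\mathbb O_hx\|_1+m)/\gamma$. For the last claim, extend the functional $\mathbb O_hx\mapsto\sum_{s\in\mathcal U}x(s)$ to $(\mathbb R^O,\|\cdot\|_1)$ by Hahn–Banach. ∎

## 3 Main result: learning observable POMDPs in polynomial time

Throughout, $\alpha,\beta\in(0,1/2]$. Our algorithms output policies as randomized programs. Each time bound also covers running the output policy for one episode.

**Theorem 3.1.** Let $\mathcal P$ be $\gamma$-observable and let $n=HO/(\alpha\gamma)$. With probability at least $1-\beta$, `SUMMIT` (Algorithm 3) outputs an $\alpha$-suboptimal policy. For an absolute constant $C$, it uses at most
$$A\log(A/\beta)\cdot n^{C\gamma^{-4}\log(2/\gamma)}\ \text{ episodes}\qquad\text{and}\qquad n^{C\gamma^{-4}\log(A/\gamma)}\log^C(2/\beta)\ \text{ time}.$$

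For planning we need less than observability. Following [DJS26], call $\mathcal P$ *$\rho$-decodable* if for each $h$ there is a channel $\mathbb D_h$ from $\mathcal O$ to $\mathcal S$ with $\sum_o\mathbb O_h(o|s)\mathbb D_h(s|o)\ge\rho$ for all $s$. They show that $\gamma$-observability, in either $\ell_1$ or $\ell_2$, implies $\Omega(\gamma^2)$-decodability. A decodable POMDP may have more states than observations, and its beliefs need not contract. The planner of [DJS26] takes time $(AOSH/\alpha)^{O(\log(H/\alpha)/\rho)}$.

**Theorem 3.2.** Given a $\rho$-decodable POMDP, an $\alpha$-suboptimal policy can be computed with probability at least $1-\beta$ in time
$$(SH/\alpha)^{O(\log A/\rho)}\cdot\mathrm{poly}(O,\log(1/\beta)).$$

The next theorem shows that this exponent is optimal, as is the dependence on $A$ in the exponent of Theorem 3.1.

**Theorem 3.3.** Assume the randomized Exponential Time Hypothesis. There is an absolute constant $c>0$ such that the following holds for every fixed $A\ge2$ and rational $\gamma\in(0,1/2]$. No randomized algorithm computes and executes $\alpha$-suboptimal policies in time $O((SOH/\alpha)^{c\log_2A/\gamma})$ for all $A$-action POMDPs that are both $\gamma$-observable and $\gamma$-decodable.

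A *finite-state controller* chooses its actions from a memory state, which it updates after each step. Both rules may be randomized and may depend on the step.

**Proposition 3.4.** For every $k$ there are a $\frac12$-observable POMDP with $A=2$ and an $\alpha$ with $SOH/\alpha=2^{O(k)}$, such that every $\alpha$-suboptimal finite-state controller has at least $2^{k^2/6}$ memory states.

We do not claim that the dependence on $\gamma$ in Theorem 3.1 is optimal. The factor $\gamma^{-4}$ comes only from Theorem 2.1.

## 4 Algorithm description

We may assume that the rewards are known. Indeed, the learner can append to $o_h$ a coin with bias $R_h(o_h)$ and treat the coin as the reward. This doubles $O$ and preserves observability and the optimal value. Section 10 explains how the output policy avoids reading rewards.

### 4.1 Approximating $\mathcal P$ with a block model

Cut the horizon into $J=\lceil H/L\rceil$ blocks. Block $j$ begins after time $t_j=(j-1)L$, and all blocks but the last have length $L$. Let $w_j$ denote the string in block $j$.

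**Definition 4.1.** A *block model* consists of a number $\phi\in(0,1]$, an initial *mode* $z_1$, and, for each block $j$:

- a predictor $M_j^z$ for each mode $z$, and one *reference* predictor $q_j$;
- for each string $w$ of the block, a list $\Lambda_j(w)$ of at most $N_0$ modes, and an update rule $\Gamma_j(z,w)\in\Lambda_j(w)$.

Along a trajectory the modes evolve by $z_{j+1}=\Gamma_j(z_j,w_j)$. Define
$$m_j(w|z)=\min\{M_j^z(w),\ q_j(w)/\phi\},\qquad m^\pi(w_{1:j})=\pi(w_{1:j})\prod_{i\le j}m_i(w_i|z_i).$$
Given block rewards $r_j(w)\in[0,1]$, the *model value* of $\pi$ is $\check V(\pi)=\sum_j\sum_{w_{1:j}}m^\pi(w_{1:j})\,r_j(w_j)$.

The point of the definition is that neither $q_j$ nor $\Lambda_j(w)$ depends on the incoming mode. Section 7 uses this to give a procedure `BlockPlan` that approximately maximizes $\check V$.

The learner builds its models from predictors $q_1,\dots,q_J$, where $q_j$ has depth $\ell_j=\min\{2L,H-t_j\}$ and so covers blocks $j$ and $j+1$. In the model $\mathcal M(q_{1:J})$, the mode is the string of the previous block:
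$$M_1^{z_1}=q_1,\qquad M_j^z=q_{j-1}[z]\ \ (j\ge2),\qquad\Gamma_j(z,w)=w,\qquad N_0=1.$$
Its reference predictors are the $q_j$ themselves.

### 4.2 Barycentric spanners from signed probes

Fix a step $h$, and let $v$ be the history up to and including $a_h$. A *probe* is a policy $\pi$ together with a function $f(v)\in[-1,1]$. Its *latent vector* is $\mathbb E^\pi[f(v)e_{s_h}]$. The image of this vector under $\mathbb O_h$ is $\mathbb E^\pi[f(v)e_{o_h}]$, which can be estimated. The *null probe* has $f=0$ and needs no policy.

For $X\in\mathbb R^{O\times O}$ and $\lambda>0$, define
$$u_X(p)=\min_c\big\{\|p-Xc\|_1+\lambda\|c\|_1\big\}=\max\big\{\langle g,p\rangle:\|g\|_\infty\le1,\ \|X^\top g\|_\infty\le\lambda\big\}.\tag{4}$$
The equality is linear programming duality, and we break ties among optimizers by a fixed rule. For a distribution $p$, the number $u_X(p)\in[0,1]$ measures how badly the columns of $X$ fail to span $p$.

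**Algorithm 1:** `Spanner`$(h,\hat p,\mathrm{Plan},\lambda)$. Here $\hat p(v)$ is a distribution on $\mathcal O$, and Plan maps matrices to policies.

1. Set $X=\lambda I$, and attach the null probe to each column.
2. Let $\hat\pi=\mathrm{Plan}(X)$. Let $g(v)$ be the maximizer in (4) for $\hat p(v)$, and let $f(v)=X^\top g(v)/\lambda\in[-1,1]^O$.
3. Run a batch of episodes of $\hat\pi$. For each $k\in[O]$, let $x_k$ be the empirical mean of $f_k(v)e_{o_h}$, with entries rounded toward zero to multiples of $\lambda^{O+1}$.
4. If $|(X^{-1}x_k)_k|\ge2$ for some $k$, replace column $k$ by $x_k$, attach the probe $(\hat\pi,f_k)$ to it, and go to step 2.
5. Otherwise return $X$, its probes, and $\hat\pi$.

### 4.3 Learning the law of a window

The next procedure learns $P_{t,\nu}$, where $\nu$ is the law of $s_t$ under a roll-in policy $\mu$. Its queries $v$ begin after time $t$.

**Algorithm 2:** `LearnWindow`$(\mu,t,\ell)$.

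1. For each action $a$, let $q(\cdot|a)$ be an estimate of the law of $o_{t+1}$ after $\mu$ and $a$.
2. For $i=1,\dots,\ell-1$, with $h=t+i$, extend $q$ from depth $i$ to depth $i+1$:
   - Let $\mathrm{Plan}(X)$ follow $\mu$ for $t$ steps, and then follow the policy of Lemma 7.1(b) for $q$, with payoff $F(vo)=u_X(q(\cdot|v))$ and accuracy $\lambda_0$.
   - Run `Spanner`$(h,\ v\mapsto q(\cdot|v),\ \mathrm{Plan},\ \lambda_0)$ to obtain $X$ and probes $(\pi_k,f_k)$.
   - For each $k$ and $a$, repeatedly run $\pi_k$ through step $h$ and then play $a$. Let $Y_k(o,a)$ be the empirical mean of $f_k(v)\mathbf 1[o_h=o]\,e_{o_{h+1}}$. Null probes get $Y_k=0$.
   - Define $q(\cdot|voa)$ to be $\mathfrak n\big(\sum_kc_kY_k(o,a)\big)$, where $c$ is the minimizer in (4) for $q(\cdot|v)$. Round the result to a dyadic distribution within $\lambda_0$ in $\ell_1$.

The predictor is stored through its first-step distributions and the arrays $X,Y$ of each level. Evaluating it takes at most $\ell$ linear programs.

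### 4.4 The full algorithm

The outer loop follows the iterative discovery scheme of [GMR22b].

**Algorithm 3:** `SUMMIT` (Spanners Using Multilevel Monte Carlo In Trees).

1. Let $\Pi$ be a list containing one arbitrary policy.
2. Repeat for $K$ rounds:
   - Let $\mu$ be the uniform mixture of $\Pi$. Set $q_j=$ `LearnWindow`$(\mu,t_j,\ell_j)$ for $j\in[J]$, and $\mathcal M=\mathcal M(q_{1:J})$.
   - For each $j<J$, let $v$ denote the last query of block $j$, so that $w_j=vo$. Let $\mathrm{Plan}(X)$ run `BlockPlan` on $\mathcal M$ with accuracy $\lambda$, reward $r_j(vo)=u_X(q_j(\cdot|v))$, and all other rewards zero. Run `Spanner`$(t_{j+1},\ v\mapsto q_j(\cdot|v),\ \mathrm{Plan},\ \lambda)$. Append the returned $\hat\pi$ and the policies of the returned probes to $\Pi$.
   - Run `BlockPlan` on $\mathcal M$ with accuracy $\lambda$ and rewards $r_j=\frac1H\sum_{h\in\text{block }j}R_h(o_h)$. Call the result the round's *candidate*.
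3. Estimate the value of each candidate to within $\alpha/8$ on fresh episodes, and return the best.

## 5 Proof outline

Call a state *underexplored* at time $t_j$ if $\mu$ reaches it with probability less than $\phi$. As in [GMR22b], the heart of the analysis is a progress lemma.

**Lemma 5.1** (informal version of Lemma 10.1). In each round, either some newly appended policy reaches an underexplored state with noticeable probability, or no policy does.

The first case can occur in at most $HS$ rounds. In the second case the model is accurate for all policies, so the candidate is near-optimal. The lemma is proved in two steps.

**(A)** The model nearly dominates the law of the true trajectories that avoid underexplored states. In particular, it is accurate for any policy that rarely reaches them.

**(B)** If the appended policies rarely reach underexplored states, the model is accurate for the last policy that `Spanner` tries. The stopping rule then certifies that no policy makes $u_X$ large in the model. But the probes have almost no mass on underexplored states, so a policy that reached those states would make $u_X$ large.

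**Organization of the proof.** Section 6 fixes the parameters. Section 7 gives the planner. Section 8 analyzes `Spanner` and `LearnWindow`. Section 9 proves (A), and Section 10 proves (B) and Theorem 3.1. Sections 11 and 12 prove the remaining results, and Section 13 discusses related work.

## 6 Definitions of hyperparameters

- $\lambda$ is the largest power of $1/2$ that is at most $\alpha\gamma/(200H^3O)$.
- $K=HO+1$ and $W=KH(O+1)$. Thus $|\Pi|\le W$ always.
- $\phi=\lambda/(HOW)$, $\ \theta=\lambda/(4H)$ and $\delta=\phi\theta$.
- $\kappa=\theta+3\delta/\phi=\lambda/H$. Thus $J\kappa\le\lambda$.
- $L=1+\lceil C_0\gamma^{-4}\log(1/(\theta\phi))\rceil$.
- $\lambda_0$ is the largest power of $1/2$ that is at most $\delta(\gamma/66)^{2L}/O$.
- $\beta'=\beta/n^{C_1}$, for a large constant $C_1$, is the failure probability of each subroutine.

Note that $L=\Theta(\gamma^{-4}\log n)$ and $1/\lambda_0=(2/\gamma)^{O(L)}$.

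## 7 Planning in block models

We first solve a single block. For a predictor $q$ of depth $\ell$ and a payoff $F$ on strings of length $\ell$, let $\mathrm{opt}(q,F)=\max_\sigma\sum_wq^\sigma(w)F(w)$. The estimator below is a finite-depth form of the multilevel scheme of [BJKK23]. We need its dependence on the depth, and the fact that its samples do not depend on $F$.

**Lemma 7.1.** Let $\xi\in(0,1/2)$. There is $N=A^{O(\ell)}\xi^{-O(1)}$ such that the following hold for payoffs with values in $[0,1]$.

(a) Using $q$ alone, one can draw a tree $\mathcal T$ of size at most $N\log(2/\beta')$ with the following property. For each fixed $F$, one pass over $\mathcal T$, reading $F$ only at its leaves, estimates $\mathrm{opt}(q,F)$ to within $\xi$ with probability at least $1-\beta'$.

(b) There is a randomized policy $\hat\sigma$ with $\sum_wq^{\hat\sigma}(w)F(w)\ge\mathrm{opt}(q,F)-\xi$. It uses at most $N$ operations and calls to $q$ and $F$ per episode.

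*Proof.* Set $\mathrm{val}(w)=F(w)$ when $|w|=\ell$. Otherwise set $Q(w,a)=\mathbb E_{o\sim q(\cdot|wa)}\mathrm{val}(wao)$ and $\mathrm{val}(w)=\max_aQ(w,a)$. Then $\mathrm{opt}(q,F)=\mathrm{val}(\emptyset)$.

Define random estimates $Z_k(w)$ as follows. Let $Z_0(w)=0$. For $k\ge1$, let $Z_k(w)=F(w)$ if $|w|=\ell$. Otherwise let $Z_k(w)=\max_a\hat Q_k(w,a)$, where
$$\hat Q_k(w,a)=\sum_{l=1}^k\frac1{16^{k-l}}\sum_{i=1}^{16^{k-l}}\big[Z_l(wao_{l,i})-Z_{l-1}(wao_{l,i})\big].$$
The $o_{l,i}\sim q(\cdot|wa)$ are independent, and each recursive call uses fresh randomness. We claim that, with $d=\ell-|w|$,
$$\mathbb E\,(Z_k(w)-\mathrm{val}(w))^2\le(13A)^d\,4^{-k}.\tag{5}$$

This is clear if $k=0$ or $d=0$. Otherwise use induction on $d$, and put $B=(13A)^{d-1}$. The mean of $\hat Q_k(w,a)$ telescopes to $\mathbb E\,Z_k(wao)$, so its squared bias is at most $B4^{-k}$. Both terms of a level-$l$ bracket estimate the same number, so the bracket has second moment at most $B(2^{-l}+2^{1-l})^2=9B4^{-l}$. The variance of $\hat Q_k(w,a)$ is therefore at most $\sum_l9B4^{-l}16^{l-k}\le12B4^{-k}$. Summing over actions,
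$$\mathbb E\max_a(\hat Q_k(w,a)-Q(w,a))^2\le(13A)^d\,4^{-k},\tag{6}$$
which implies (5).

The number of calls made by $Z_k(w)$ satisfies $T(0,k)=T(d,0)=1$ and
$$T(d,k)\le1+A\sum_{l=1}^k16^{k-l}\big(T(d-1,l)+T(d-1,l-1)\big).$$
By induction, $T(d,k)\le(4A)^d32^k$. Take the least $k$ with $(13A)^{\ell/2}2^{-k}\le\xi/(2\ell)$. Then $T(\ell,k)=A^{O(\ell)}\xi^{-5}$.

For (a), $Z_k(\emptyset)$ is within $\xi$ with probability at least $3/4$, by (5). Take the median of $O(\log(2/\beta'))$ copies. No sampled observation depends on $F$.

For (b), at string $w$ play a maximizer $\hat a$ of a fresh $\hat Q_k(w,\cdot)$. By (6), $\mathrm{val}(w)-\mathbb E\,Q(w,\hat a)\le\xi/\ell$. Sum over the $\ell$ steps. ∎

Applied to the whole horizon, this estimator would take time exponential in $H$. The next lemma avoids that.

**Lemma 7.2** (`BlockPlan`). Given a block model and block rewards, one can compute a policy $\hat\pi$ that satisfies $\check V(\hat\pi)\ge\max_\pi\check V(\pi)-\xi$ with probability at least $1-\beta'$. Computing and executing $\hat\pi$ take
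$$A^{O(L)}\cdot\mathrm{poly}\big(N_0,J,1/\phi,1/\xi,\log O,\log(1/\beta')\big)$$
operations and calls to the model and rewards.

*Proof.* The modes that can enter block $j$ form a set $\mathcal Z_j$ of size at most $N_0(AO)^L$. Define
$$(\mathcal B_jV)(z)=\max_\sigma\sum_w\sigma(w)\,m_j(w|z)\,\big[r_j(w)+V(\Gamma_j(z,w))\big].$$
Since $\sum_w\sigma(w)m_j(w|z)\le1$, the operator $\mathcal B_j$ is nonexpansive in the supremum norm. With $V_{J+1}=0$ and $V_j=\mathcal B_jV_{j+1}$, backward induction gives $V_1(z_1)=\max_\pi\check V(\pi)$.

*Construction.* Let $\xi'=\xi/(3J)$ and $\hat V_{J+1}=0$. Given $\hat V_{j+1}$ with values in $[0,J-j]$, define (with $0/0=0$)
$$F_{j,z}(w)=\frac{\phi\,m_j(w|z)}{J\,q_j(w)}\big[r_j(w)+\hat V_{j+1}(\Gamma_j(z,w))\big]\in[0,1].$$
Then $(\mathcal B_j\hat V_{j+1})(z)=\frac J\phi\,\mathrm{opt}(q_j,F_{j,z})$, where $q_j$ is restricted to block $j$.

Draw a single tree $\mathcal T_j$ from $q_j$ by Lemma 7.1(a), with accuracy $\phi\xi'/J$ and failure probability $\beta'/(JN_0(AO)^L)$. For every $z$, define $\hat V_j(z)$ to be $J/\phi$ times the resulting estimate for $F_{j,z}$, clipped to $[0,J-j+1]$. In block $j$, the policy $\hat\pi$ runs the policy of Lemma 7.1(b) for $(q_j,F_{j,z_j})$, with the same accuracy.

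*Cost.* Working backward from $j=J$, store the values $\hat V_{j+1}(z')$ for all leaves $w$ of $\mathcal T_j$ and all $z'\in\Lambda_j(w)$. From this table, $\hat V_j(z)$ can be computed for *any* $z$ in one pass over $\mathcal T_j$. The table has at most $N_0|\mathcal T_j|$ entries, and each costs one pass over $\mathcal T_{j+1}$. During execution, each evaluation of $F_{j,z}$ also costs one pass over $\mathcal T_{j+1}$. This gives the stated bound.

*Correctness.* The function $\hat V_{j+1}$ is determined by the later trees, so it is independent of $\mathcal T_j$. By a union bound, with probability at least $1-\beta'$,
$$|\hat V_j(z)-(\mathcal B_j\hat V_{j+1})(z)|\le\xi'\quad\text{for all }j\text{ and all }z\in\mathcal Z_j.$$
Nonexpansiveness gives $\hat V_1(z_1)\ge V_1(z_1)-J\xi'$. In each block, $\hat\pi$ attains the maximum in $\mathcal B_j\hat V_{j+1}$ up to $\xi'$. By backward induction, its model value from mode $z$ in block $j$ onward is at least $\hat V_j(z)-2(J-j+1)\xi'$. Hence $\check V(\hat\pi)\ge V_1(z_1)-3J\xi'$. ∎

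## 8 Barycentric spanners and window predictors

The guarantee for `Spanner` assumes nothing about $\hat p$ or Plan.

**Lemma 8.1.** Let $\lambda\le1/(2O)$, and use batches of $\mathrm{poly}(O/\lambda)\log(2/\beta')$ episodes. Then `Spanner` stops after at most $O\cdot\log_2(1/\lambda)$ replacements. With probability at least $1-\beta'$, its output satisfies:

(a) $\|X_k-\mathbb O_hB_k\|_1\le\lambda$ for each column $X_k$, where $B_k$ is the latent vector of its probe;

(b) $\mathbb E^{\hat\pi}\langle g(v),e_{o_h}\rangle\le3O\lambda$, where $g(v)$ is the maximizer in (4) for $\hat p(v)$.

*Proof.* All columns have $\ell_1$ norm at most 1, so every minor of $X$ has magnitude at most 1. Initially $\det X=\lambda^O$. A replacement multiplies $|\det X|$ by $|(X^{-1}x_k)_k|\ge2$. This bounds the number of replacements. It also shows that the entries of $X^{-1}$ are always at most $\lambda^{-O}$ in magnitude.

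Let $\bar x_k$ be the empirical mean before rounding. By Hoeffding's inequality and a union bound, we may assume that in every iteration each $\bar x_k$ is within $\lambda/2$ of its expectation in $\ell_1$. We may likewise assume that the empirical mean of $\langle g(v),e_{o_h}\rangle$ is within $\lambda/2$ of its expectation. Rounding costs at most $O\lambda^{O+1}\le\lambda/2$ in $\ell_1$. This proves (a) for replaced columns. For the others, $X_k=\lambda e_k$ and $B_k=0$.

For (b), note that $g(v)=\lambda X^{-\top}f(v)$. So the empirical mean of $\langle g(v),e_{o_h}\rangle$ is exactly $\lambda\sum_k(X^{-1}\bar x_k)_k$. Rounding changes each term of the sum by at most $O\lambda\le1/2$. At termination, the empirical mean is therefore at most $2.5\,O\lambda$. ∎

In the next proof it is essential that the error of the previous level is never multiplied by a power of $O$.

**Lemma 8.2.** Let $\ell\le2L$, and let $\nu$ be the law of $s_t$ under $\mu$. With probability at least $1-\beta'$, `LearnWindow` outputs $q$ with $d_\ell(q,P_{t,\nu})\le\delta$. It uses $A\log(A/\beta')\,\mathrm{poly}(1/\lambda_0)$ episodes.

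*Proof.* Write $P=P_{t,\nu}$ and $\epsilon_i=d_i(q,P)$. The sample budget suffices for $\epsilon_1\le\lambda_0$, for Lemma 8.1 at every level, and for entrywise error $\lambda_0/O^2$ in every $Y_k$. Fix a level $i$, let $h=t+i$, and let $v$ be the $i$th query. Abbreviate $\hat p(v)=q(\cdot|v)$, $p(v)=P(\cdot|v)$ and $u(v)=u_X(\hat p(v))$.

*Step 1: the probes span the predictions.* Let $\hat\sigma$ be the part of the returned policy $\hat\pi$ after time $t$. Under $q$, the conditional mean of $\langle g(v),e_o\rangle$ given $v$ is $u(v)$. So for every $\sigma$,
$$\mathbb E_{P^\sigma}u(v)\le\epsilon_i+\mathbb E_{q^\sigma}u(v)\le\epsilon_i+\lambda_0+\mathbb E_{q^{\hat\sigma}}\langle g(v),e_o\rangle\le2\epsilon_i+4O\lambda_0.\tag{7}$$
The second inequality is Lemma 7.1(b). The third passes from $q^{\hat\sigma}$ to $P^{\hat\sigma}$ and applies Lemma 8.1(b).

*Step 2: one update.* For an array $y$ with entries $y(o,a)\in\mathbb R^O$, let $\|y\|_*=\sum_o\max_a\|y(o,a)\|_1$. For $x\in\mathbb R^S$ define
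$$(\mathbb Jx)(o,a)=\mathbb O_{h+1}\mathbb T_{h+1}(a)D_h(o)x.$$
Then $\|\mathbb Jx\|_*\le\sum_o\|D_h(o)x\|_1=\|x\|_1$. Each $Y_k$ has expectation $\mathbb JB_k$, so $\|Y_k-\mathbb JB_k\|_*\le\lambda_0$.

Fix a query $v$ of positive probability. Let $b$ be the law of $s_h$ given $v$. Then $p(v)=\mathbb O_hb$ and $(\mathbb Jb)(o,a)=P(o|v)\,P(\cdot|voa)$. Let $c$ be the minimizer in (4) for $\hat p(v)$. Lemmas 2.2 and 8.1(a) give
$$\begin{aligned}\Big\|\sum_kc_kY_k-\mathbb Jb\Big\|_*&\le\lambda_0\|c\|_1+\Big\|\sum_kc_kB_k-b\Big\|_1\\&\le\lambda_0\|c\|_1+\tfrac3\gamma\big(\lambda_0\|c\|_1+\|Xc-\hat p(v)\|_1+\|\hat p(v)-p(v)\|_1\big)\\&\le\tfrac4\gamma\big(u(v)+\|\hat p(v)-p(v)\|_1\big).\end{aligned}$$
Applying (1) for each $(o,a)$ and allowing for rounding,
$$\sum_oP(o|v)\max_a\|P(\cdot|voa)-q(\cdot|voa)\|_1\le\lambda_0+\tfrac8\gamma\big(u(v)+\|\hat p(v)-p(v)\|_1\big).\tag{8}$$

*Step 3: the recursion.* By (2), $\mathbb E_{P^\sigma}\|\hat p(v)-p(v)\|_1\le2\epsilon_i$. Take expectations in (8), and use (7) and the second part of (2):
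$$\epsilon_{i+1}\le\epsilon_i+\lambda_0+\tfrac8\gamma(4\epsilon_i+4O\lambda_0)\le\tfrac{33}\gamma(\epsilon_i+O\lambda_0).$$
By induction $\epsilon_i\le(66/\gamma)^i\,O\lambda_0$, which is at most $\delta$ for $i\le2L$. ∎

## 9 One-sided comparison: relating $\mathcal P$ and $\mathcal M(q_{1:J})$

Fix a round, and let $\nu_j$ be the law of $s_{t_j}$ under its policy $\mu$. Define the underexplored sets by $\mathcal U_1=\emptyset$ and $\mathcal U_j=\{s:\nu_j(s)<\phi\}$ for $j\ge2$. Let $\mathcal E_j$ be the event that $s_{t_i}\notin\mathcal U_i$ for all $i\le j$. The *escape probability* of a policy is $\mathrm{esc}(\pi)=1-\mathbb P^\pi(\mathcal E_J)$.

**Lemma 9.1.** Suppose $d_{\ell_j}(q_j,P_{t_j,\nu_j})\le\delta$ for all $j$. Then the following hold for every policy $\pi$.

(a) For $j\le J$, we have $\sum_{w_{1:j}}\big[\mathbb P^\pi(w_{1:j},\mathcal E_j)-m^\pi(w_{1:j})\big]_+\le j\kappa$.

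(b) For $j\le J$ and any $F(w_{1:j})\in[0,1]$, we have $\big|\mathbb E^\pi F-\sum_{w_{1:j}}m^\pi(w_{1:j})F(w_{1:j})\big|\le\mathrm{esc}(\pi)+\lambda$.

(c) For $j<J$, write $w_j=vo$. For any $g$ with $\|g(v)\|_\infty\le1$, we have $\big|\mathbb E^\pi\big[\mathbf 1_{\mathcal E_j}\langle g(v),\,q_j(\cdot|v)-e_o\rangle\big]\big|\le\kappa$.

*Proof.* By convexity we may take $\pi$ deterministic. Condition on $w_{1:j-1}$ and $\mathcal E_j$. The conditional law $b$ of $s_{t_j}$ satisfies $b\le\nu_j/\phi$, because $b=\nu_1$ if $j=1$, and $b$ vanishes on $\mathcal U_j$ otherwise. By the Markov property, the rest of the trajectory has law $P^\sigma_{t_j,b}$, where $\sigma$ is the continuation of $\pi$.

Suppose $j<J$. Let $z$ be the next $i$ action-observation pairs, where $i\in\{L-1,L\}$. Let $\sigma_z$ be the continuation of $\sigma$ after $z$. Comparing laws of the following $\ell_j-i$ steps, we claim that
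$$\mathbb E_{z\sim P^\sigma_{t_j,b}}\big\|P_{t_j,b}[z]^{\sigma_z}-q_j[z]^{\sigma_z}\big\|_1\le\theta+2\delta/\phi.\tag{9}$$
Indeed, by Theorem 2.1 and (3), replacing $P_{t_j,b}[z]$ with $P_{t_j,\nu_j}[z]$ costs at most $\theta$. By (3), drawing $z$ from $P^\sigma_{t_j,\nu_j}$ instead then costs a factor of at most $1/\phi$. The remaining expectation is at most $2\delta$, by (2).

Part (c) follows from (9) with $i=L-1$.

For (a), write $\bar P_j=\mathbb P^\pi(w_{1:j},\mathcal E_j)$ and $\bar P_0=1$. Let $\sigma$ again be the continuation of $\pi$ after $w_{1:j-1}$. First,
$$\sum_{w_{1:j}}\big[\bar P_j-\bar P_{j-1}\,\sigma(w_j)M_j^{z_j}(w_j)\big]_+\le\theta+2\delta/\phi.\tag{10}$$
For $j=1$ the left side is at most $\delta$. For $j\ge2$, use $\bar P_j\le\mathbb P^\pi(w_{1:j},\mathcal E_{j-1})$, and apply (9) to block $j-1$ with $i=L$.

Second, (3) gives $\bar P_j\le\bar P_{j-1}\,P^\sigma_{t_j,\nu_j}(w_j)/\phi$. Hence
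$$\sum_{w_{1:j}}\big[\bar P_j-\bar P_{j-1}\,\sigma(w_j)q_j(w_j)/\phi\big]_+\le\delta/\phi.\tag{11}$$
Since $[x-\min\{y,y'\}]_+\le[x-y]_++[x-y']_+$, inequalities (10) and (11) give
$$\sum_{w_{1:j}}\big[\bar P_j-\bar P_{j-1}\,\sigma(w_j)m_j(w_j|z_j)\big]_+\le\kappa.$$
As $\sum_{w_j}\sigma(w_j)m_j(w_j|z_j)\le1$, part (a) follows by induction on $j$.

For (b), part (a) gives $\sum[\mathbb P^\pi-m^\pi]_+\le\mathrm{esc}(\pi)+\lambda$. Since $m^\pi$ has total mass at most 1, we also have $\sum[m^\pi-\mathbb P^\pi]_+\le\sum[\mathbb P^\pi-m^\pi]_+$. ∎

## 10 Analysis of `SUMMIT` (Algorithm 3)

The algorithm makes $\mathrm{poly}(n)$ subroutine calls. Each meets its guarantee with probability at least $1-\beta'$, conditionally on the past. So with probability at least $1-\beta/2$ they all do, and we assume this from now on.

**Lemma 10.1** (Progress lemma). Suppose that every policy appended to $\Pi$ in a given round has escape probability at most $\lambda$. Then, in that round, $\mathrm{esc}(\pi)\le43JO\lambda/\gamma$ for every policy $\pi$.

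*Proof.* Fix $j<J$, put $h=t_{j+1}$, and write $w_j=vo$. Consider the last iteration of the corresponding call to `Spanner`, with its $X$, $g$, $\hat\pi$ and model value $\check V$. Put $\hat p(v)=q_j(\cdot|v)$ and $u(v)=u_X(\hat p(v))$.

*No policy makes $u$ large.* By Lemmas 9.1(c) and 8.1(b),
$$\mathbb E^{\hat\pi}u(v)=\mathbb E^{\hat\pi}\langle g(v),\hat p(v)\rangle\le\mathbb E^{\hat\pi}\langle g(v),e_o\rangle+\kappa+2\,\mathrm{esc}(\hat\pi)\le(3O+3)\lambda.$$
Lemma 9.1(b) then gives $\check V(\hat\pi)\le(3O+5)\lambda$. For any $\pi$, Lemmas 9.1(a) and 7.2 now give
$$\mathbb E^\pi[\mathbf 1_{\mathcal E_j}u(v)]\le\check V(\pi)+\lambda\le\check V(\hat\pi)+2\lambda\le(3O+7)\lambda.\tag{12}$$

*Escaping makes $u$ large.* Take $\psi$ from Lemma 2.2 for the set $\mathcal U_{j+1}$. The latent vector $B_k$ of a returned probe satisfies $|\langle\mathbf 1_{\mathcal U_{j+1}},B_k\rangle|\le\lambda$, since the probe is null or its policy was appended to $\Pi$. By Lemma 8.1(a),
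$$|\langle\psi,X_k\rangle|\le\lambda+3\lambda/\gamma\le4\lambda/\gamma.$$
So $\gamma\psi/4$ is feasible for the maximum in (4), and $\langle\psi,\hat p(v)\rangle\le4u(v)/\gamma$ for every $v$. Applying Lemma 9.1(c) to $\gamma\psi/3$, and then (12),
$$\mathbb P^\pi(\mathcal E_j,\ s_h\in\mathcal U_{j+1})=\mathbb E^\pi[\mathbf 1_{\mathcal E_j}\psi(o)]\le\frac{3\kappa}\gamma+\frac4\gamma(3O+7)\lambda\le\frac{43O\lambda}\gamma.$$
Summing over $j<J$ proves the lemma. ∎

*Proof of Theorem 3.1.* Suppose that the hypothesis of Lemma 10.1 fails in some round. Then there are $j$ and $s\in\mathcal U_j$ such that an appended policy has $s_{t_j}=s$ with probability more than $\lambda/(HO)$. In all later rounds, $\nu_j(s)>\lambda/(HOW)=\phi$. So each of the at most $HO$ pairs $(j,s)$ arises in this way at most once. Since $K>HO$, the hypothesis holds in some round.

In that round, let $\check V$ be the model value for the true rewards. Lemmas 9.1(b) and 10.1 give, for all $\pi$,
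$$|V(\pi)/H-\check V(\pi)|\le J(43JO\lambda/\gamma+\lambda)\le44H^2O\lambda/\gamma.$$
By Lemma 7.2, the candidate has suboptimality at most $89H^3O\lambda/\gamma\le\alpha/2$.

The final step runs each candidate for $\mathrm{poly}(n)\log(2/\beta)$ episodes. With probability at least $1-\beta/2$, two things happen. First, all value estimates are within $\alpha/8$, so the selected policy is $3\alpha/4$-suboptimal. Second, every pair $(h,o)$ of probability at least $\alpha/(4H^2O)$ under some candidate is seen. The output policy can therefore toss the reward coins of Section 4 using recorded values of $R_h(o)$. It meets an unrecorded pair with probability at most $\alpha/(4H)$, so it is $\alpha$-suboptimal.

It remains to count. By Lemmas 8.1 and 8.2, the number of episodes is $A\log(A/\beta)\,(2/\gamma)^{O(L)}$. Evaluating a stored predictor does not involve executing any policy, so costs do not compound over rounds. By Lemmas 7.1 and 7.2, each episode and each planning call takes time $(A/\gamma)^{O(L)}\log^{O(1)}(2/\beta)$. Bit lengths do not compound either: spanner columns and predictions are rounded, and payoffs in Lemma 7.1 may be rounded to $O(\log(1/\xi))$ bits. Substituting $L=\Theta(\gamma^{-4}\log n)$ completes the proof. ∎

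## 11 Planning in decodable POMDPs

In a decodable POMDP, the belief leaving a block may depend strongly on the belief entering it. We show that it nevertheless lies near a subspace of dimension $O(1/\rho)$ that depends only on the string of the block. Let $\varsigma_k$ denote the $k$th largest singular value, taken to be zero if $k>S$.

**Lemma 11.1.** Let $\mathcal P$ be $\rho$-decodable and $k=\lceil3/\rho\rceil$. For all $t$, all $\ell\le H-t$ and all policies $\sigma$,
$$\sum_{|w|=\ell}\sigma(w)\,\varsigma_k(G_t(w))\le4Sk^2e^{-\rho\ell/4}.$$

*Proof.* We may assume $k\le S$. For $U\in\mathbb R^{S\times k}$ with rows $u_s$, let
$$\Phi(U)=\inf_{\det C=1}\sum_s\|Cu_s\|_2.$$
Since $\|C\|_2\ge1$, we have $\sum_s\|Cu_s\|_2\ge\|UC^\top\|_2\ge\varsigma_k(U)$. So $\Phi(U)\ge\varsigma_k(U)$. By the triangle inequality, $\Phi(\mathbb T_h(a)U)\le\Phi(U)$.

Now fix $C$. For each state $s'$, let $C_{s'}$ be $2^{1/k}$ times the map that halves the direction of $Cu_{s'}$ and fixes its orthogonal complement. If $u_{s'}=0$, use any direction. Then $\det C_{s'}=1$, so
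$$\begin{aligned}\sum_o\Phi(D_h(o)U)&\le\sum_{o,s'}\mathbb D_h(s'|o)\sum_s\mathbb O_h(o|s)\,\|C_{s'}Cu_s\|_2\\&\le2^{1/k}(1-\rho/2)\sum_s\|Cu_s\|_2.\end{aligned}$$
The last step holds because, for each $s$, the terms with $s'=s$ are halved and have total weight at least $\rho$. We have $2^{1/k}(1-\rho/2)\le e^{-\rho/4}$. Taking the infimum over $C$ and iterating gives
$$\sum_{|w|=\ell}\sigma(w)\,\varsigma_k(G_t(w)U)\le e^{-\rho\ell/4}\,\Phi(U).\tag{13}$$

Let $U$ have independent standard Gaussian entries, so that $\mathbb E\,\Phi(U)\le S\sqrt k$. For a fixed matrix $G$, projecting onto its top $k$ right singular vectors gives $\varsigma_k(GU)\ge\varsigma_k(G)\,\varsigma_k(U')$, where $U'$ is a $k\times k$ standard Gaussian matrix. The distance from a column of $U'$ to the span of the others is distributed as $|N(0,1)|$. With probability at least $1/2$, all $k$ distances are at least $1/(2k)$, and then $\varsigma_k(U')\ge1/(2k^{3/2})$. So $\mathbb E\,\varsigma_k(GU)\ge\varsigma_k(G)/(4k^{3/2})$. Take expectations in (13). ∎

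*Proof of Theorem 3.2.* Every POMDP is $1/S$-decodable, so we may assume $\rho\ge1/S$. We build a block model whose modes are beliefs. Set $z_1=b_0$, $M_j^z=P_{t_j,z}$, $q_j=P_{t_j,\mathrm{Unif}(\mathcal S)}$ and $\phi=1/S$. By (3), $m_j(w|z)=M_j^z(w)$.

For a string $w$ of block $j<J$, write $G=G_{t_j}(w)$. Let the columns of $E$ be the top $k'=\min\{k,S\}$ left singular vectors of $G$. For a mesh size $\eta\in(0,1)$, set
$$\Lambda_j(w)=\{\mathfrak n(Ec):\ c\in[-1,1]^{k'}\cap\eta\mathbb Z^{k'}\}.$$
Let $\Gamma_j(z,w)$ be the element of this list closest in $\ell_1$ to the posterior $b'=\mathfrak n(Gz)$.

When $Gz\ne0$, we have $\|b'-EE^\top b'\|_2\le\varsigma_k(G)/\|Gz\|_1$ and $E^\top b'\in[-1,1]^{k'}$. Rounding $E^\top b'$ to the grid and using (1),
$$\|b'-\Gamma_j(z,w)\|_1\le2\sqrt S\,\big(\varsigma_k(G)/\|Gz\|_1+\eta\sqrt k\big).$$
The string $w$ has probability $\sigma(w)\|Gz\|_1$. By Lemma 11.1, for every mode and every policy, the expected rounding error is at most
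$$\epsilon_0=2\sqrt S\,\big(4Sk^2e^{-\rho L/4}+\eta\sqrt k\big).$$
Choose $L=O(\rho^{-1}\log(SH/\alpha))$ and $\eta=(\alpha/(SH))^{O(1)}$ so that $\epsilon_0\le\alpha/(4H^2)$. Then $N_0\le(3/\eta)^k=(SH/\alpha)^{O(1/\rho)}$.

Fix a policy $\pi$. Let hybrid $j$ follow the block model for $j-1$ blocks, and then follow $\mathcal P$ from $s_{t_j}\sim z_j$. Hybrid 1 is $\mathcal P$, and hybrid $J$ is the block model. Hybrids $j$ and $j+1$ agree through block $j$, and then continue from $b'$ and from $\Gamma_j(z_j,w_j)$ respectively. By (3), their laws differ by at most $\epsilon_0$ in $\ell_1$.

With the rewards $r_j=\frac1H\sum_{h\in\text{block }j}R_h(o_h)$, we therefore have $|V(\pi)-H\check V(\pi)|\le HJ\epsilon_0\le\alpha/4$. Lemma 7.2 with $\xi=\alpha/(2H)$ gives the theorem.

We have counted a singular value decomposition as $\mathrm{poly}(S)$ operations. Computing it to polynomially many bits changes $\epsilon_0$ negligibly, since $\sum_w\sigma(w)\|G_t(w)\|_2\le S$. ∎

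## 12 Lower bounds

The first proof adapts the reduction of [GMR22a] to a prescribed number of actions.

*Proof of Theorem 3.3.* By hypothesis, for some $c_0>0$ no randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{c_0N})$. Take a formula with $m\le8N^3$ clauses. Put $k=\lfloor\log_2A\rfloor$ and $H=\lceil N/k\rceil$.

The state consists of a uniformly random clause, which never changes, and a flag, initially 0. Action $a_h$ assigns values to the $h$th group of $k$ variables, and sets the flag to 1 if this satisfies the clause. Before step $H$, the observation is the state with probability $\gamma$, and $\bot$ otherwise. At step $H$ the state is shown and the reward is the flag. This POMDP is $\gamma$-observable and $\gamma$-decodable. Let $\alpha=(1-\gamma)^H/(2m)$.

If the formula is satisfiable, the optimal value is 1. Suppose that a policy, when shown only $\bot$, produces an unsatisfying assignment with probability $x$. Then its value is at most $1-2x\alpha$. So feeding $\bot$ to an $\alpha$-suboptimal policy yields a satisfying assignment with probability at least $1/2$.

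Since $1-\gamma\ge4^{-\gamma}$, we have $SOH/\alpha\le\mathrm{poly}(N)\,4^{\gamma H}$. Since $\log_2A\le2k$, the supposed algorithm decides 3-SAT in time $\mathrm{poly}(N)\,2^{4cN}$. This is a contradiction for $c=c_0/5$. ∎

The second proof embeds the standard one-way communication bound for the indexing problem.

*Proof of Proposition 3.4.* The state is a uniformly random triple $(i,j,y)\in[k]^2\times\{0,1\}$, fixed for $k+1$ steps. At step $h\le k$ the agent sees a uniformly random $x_h\in\{0,1\}^k$, except that $x_i(j)=y$. At step $k+1$ it sees $(i,j)$. At each of these steps it also sees the state, independently with probability $1/2$.

The action at step $k+2$ is a guess for $y$. It leads to one of two fully observed states, with reward 1 for a correct guess. This POMDP is $\frac12$-observable and has optimal value 1. Let $\alpha=2^{-k-3}$.

Condition on the event, of probability $2^{-k-1}$, that the state is never shown before the guess. An $\alpha$-suboptimal controller then errs with probability at most $1/4$. Let $Z$ be its memory state after step $k$. The array $x=(x_1,\dots,x_k)$ is uniform, and $(x,Z)$ is independent of $(i,j)$. The guess is a randomized function of $(Z,i,j)$. By Fano's inequality and concavity of the binary entropy $h_2$, the base-2 logarithm of the number of memory states is at least
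$$I(x;Z)\ge\sum_{i,j}I(x_i(j);Z)\ge k^2\,(1-h_2(1/4))>k^2/6.\qquad∎$$

## 13 Additional related work

**Learning POMDPs (without computational efficiency).** Polynomial sample bounds are known under revealing conditions weaker than Assumption 1.1 [JKKL20, LCSJ22]. They are polynomial in $1/\gamma$ as well, unlike ours, but they rely on optimistic planning or estimation oracles.

**Learning POMDPs (with computational efficiency).** Earlier polynomial-time algorithms assume deterministic transitions [KAL16, JKKL20] or a very small hidden component [KECM21]. The closest work is [GMR22b], from which we take the growing policy cover, the underexplored sets and the idea of a one-sided comparison. Other finite-window methods [KY20, JK26] also work with an MDP whose states are all windows.

**Planning algorithms.** Polynomial-time planning was known when observations are deterministic and each is compatible with boundedly many states [BRS96]. Sparse sampling [KMN02, LTS20] removes the dependence on the number of observations, but its cost at depth $L$ is of order $(A/\xi)^{\Theta(L)}$. Multilevel Monte Carlo [Hei01, Gil08] separates the accuracy from the depth [BJKK23, SW23]. Sharing reweighted samples between states goes back to random grids and stochastic meshes [Rus97, BG04]. Lemma 7.2 applies that idea to entire multilevel trees. The potential in Lemma 11.1 follows the classical practice of controlling singular values of matrix products through volumes.

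**Spanners and observable operators.** The determinant argument in Lemma 8.1 is that of [AK08], and spanners with approximate planning appear in [MBFR23]. The arrays $Y_k$ estimate observable operators [HKZ12]. Re-expressing a prediction in a spanning set at every step was used in [MKKZ23, LM25] to learn hidden Markov models from conditional samples. Signed probes allow us to do so from ordinary episodes.
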